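# A CUBE-ROOT THRESHOLD, UP TO A LOGARITHM, FOR CERTIFYING SEMI-DISCRETE OPTIMAL TRANSPORT MAPS ON THE CUBE BY THE MAXIMUM RELATIVE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Maximum Relative Error (MRE) of the transported masses has been proposed as a measure of the quality of Semi-Discrete Optimal Transport (SDOT) maps in high dimensions. We determine how much it says about the map itself, for the quadratic cost, the uniform source on $[-1,1]^d$ and at most $n$ targets in the unit ball. We construct uniform targets and an SDOT map whose MRE is $O(n^{-1/3})$, although 99% of the source is sent to a target nearly orthogonal to the correct one. This example is essentially extremal. Among maps with MRE at most $\epsilon\le 1/2$, the largest mean distance to the optimal map has order
$$\min\{1,\ \epsilon n^{1/3},\ \epsilon\sqrt d\}.$$
Our bounds match up to absolute constants when $d\le n^{2/3}$, and up to a factor $O(\sqrt{\ln n})$ in general. The upper bound holds for all positive target weights and needs no separation between the targets.

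## 1 INTRODUCTION

Semi-Discrete Optimal Transport (SDOT) divides a continuous source into cells, one for each point of a discrete target. Generative models use this division to pair noise with data (An et al., 2020; Mousavi-Hosseini et al., 2025). In high dimensions the optimal division is unknown, so a computed map cannot be compared with it directly.

Anonymous (n.d.) proposes to judge a map by the Maximum Relative Error (MRE) and the $L_1$ error of its cell masses. Both can be estimated from a number of samples that does not depend on the dimension. That paper uses the MRE to stop its solver, and then trains GANs with the resulting pairing. Its experiments use the quadratic cost and a uniform source on a cube. Two questions remain in this setting. 1) Is there a tolerance, independent of the dimension $d$ and the number of targets $n$, below which the MRE guarantees an accurate map? 2) If not, how small must the MRE be?

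Earlier stability results give two kinds of sufficient conditions. For a fixed support, Bansil & Kitagawa (2022) bound the misassigned mass by $O(n)$ times the $L_1$ error of the masses. An MRE of $\epsilon$ therefore gives a map error of $O(\epsilon n)$.

Bounds of the second kind are uniform in $n$, but are Hölder and have constants that depend on $d$. Mérigot et al. (2020) bound the $L^2$ error by the power $1/5$ of the total variation distance. Delalande & Mérigot (2023) and Letrouit & Mérigot (2024) treat Wasserstein perturbations. For the distance $W_2$, the sharp exponent on convex bodies is $1/3$ (OpenAI, 2026). Wang & Wang (2026b) place the best constant for isotropic log-concave sources between orders $d^{1/3}$ and $d^{2/3}$. Their upper bound gives an $L^2$ error of $O(d^{2/3}\epsilon^{1/6})$ in our setting. Their lower bound, like the Gaussian one in Wang & Wang (2026a), concerns targets that are close in Wasserstein distance. A small MRE is a much stronger condition, since no target moves and every weight is nearly correct.

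For the uniform source on the cube, the quadratic cost and targets in the unit ball, we prove the following.

1) The answer to the first question is no. A map with MRE $O(n^{-1/3})$ can be almost as far from optimal as an independent random pairing. This happens even for equal weights on nearly orthonormal targets.

2) For every $n\ge2$, $d\ge1$ and $\epsilon\le1/2$, there is an instance and a map with MRE at most $\epsilon$ and mean error $\Omega(\min\{1,\epsilon n^{1/3},\epsilon\sqrt d\})$.

3) Every map with MRE at most $\epsilon\le 1/2$ has mean error $O(\epsilon\min\{n^{1/3}\sqrt{\ln n},\sqrt d\})$. Thus the factor $n$ improves to $n^{1/3}\sqrt{\ln n}$, and the $L^2$ bound improves to $O(d^{1/4}\epsilon^{1/2})$.

## 2 SEMI-DISCRETE OPTIMAL TRANSPORT

We work throughout under the following assumption.

**Assumption 1.** *The source $\mu$ is uniform on $X=[-1,1]^d$ and the cost is $\|x-y\|^2$. The targets $y_1,\dots,y_n$, $n\ge2$, are distinct points of the closed Euclidean unit ball, with probabilities $\nu_i>0$.*

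Translating or dilating the targets does not change the family of Laguerre partitions. The unit ball therefore only fixes the unit of length.

We write the $i$-th dual variable as $2v_i+\|y_i\|^2$. The Laguerre cells are then
$$\mathbb L_i(v)=\{x\in X:\langle x,y_i\rangle+v_i=\phi_v(x)\},\qquad \phi_v(x)=\max_j\,(\langle x,y_j\rangle+v_j).$$
The SDOT map $T_v$ sends $\mathbb L_i(v)$ to $y_i$, and its transported distribution is $p_i(v)=\mu(\mathbb L_i(v))$. The optimal map $T^*$ is the almost everywhere unique SDOT map with $p(v)=\nu$. We compare
$$\mathtt{MRE}(v)=\max_i\frac{|p_i(v)-\nu_i|}{\nu_i}\qquad\text{and}\qquad \mathtt{Err}(v)=\int\|T_v-T^*\|\,d\mu .$$
Since $\|p(v)-\nu\|_1\le\mathtt{MRE}(v)$, our examples also have small $L_1$ error.

**Problem 1.** *Find the supremum $\mathcal W(n,d,\epsilon)$ of $\mathtt{Err}(v)$ over all instances in dimension $d$ with at most $n$ targets, and all $v$ with $\mathtt{MRE}(v)\le\epsilon$.*

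The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 WHAT THE MRE SAYS ABOUT AN SDOT MAP

This section gives the example, then a lower bound for all parameters, and finally the upper bound. Complete proofs are in the appendix.

### 3.1 A Wrong Map with Vanishing MRE

**Theorem 1.** *Fix $0<\alpha<1/4$. For arbitrarily large $n$, there are an instance satisfying Assumption 1 with $\nu$ uniform on $n$ targets, and a vector $v$, such that:*

*1) $\mathtt{MRE}(v)\le 2\alpha^{-5/3}n^{-1/3}$.*

*2) $\|T_v-T^*\|^2\ge 2(1-\alpha^2)$ on a set of source probability at least $1-4\alpha$.*

*In addition, either one of the following can be arranged:*

*3a) $\mathtt{MRE}(v)\le4\alpha^{-2}d^{-1/2}$.*

*3b) $d=n+1$, and any two targets have squared distance at least $2(1-\alpha^2)$.*

Two independent draws from any distribution on the unit ball have mean squared distance at most 2. For small $\alpha$, the map in Theorem 1 is therefore almost as far from $T^*$ as a pairing that ignores the noise.

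The example has $m$ layers of targets. The first coordinate of $x$ chooses a layer, and the largest of $q$ other coordinates chooses a target in that layer. Consecutive layers use different blocks of coordinates. The maximum of $q$ uniform variables fluctuates by only $O(1/q)$, so a large multiple of $m^2$ is enough for $q$ to keep the layers in order. Sliding the stack by one layer changes almost every assignment, but changes each mass by a relative amount of only $O(1/m)$. The construction uses $O(m^3)$ targets and $O(m^2)$ dimensions.

### 3.2 The Lower Bound

**Theorem 2.** *For all $n\ge2$, $d\ge1$ and $0<\epsilon\le1/2$, there are an instance satisfying Assumption 1 with $\nu$ uniform on at most $n$ targets, and a vector $v$ with $\mathtt{MRE}(v)\le\epsilon$, such that*
$$\mu(\|T_v-T^*\|\ge1)\ \ge\ c\min\{1,\ \epsilon n^{1/3},\ \epsilon\sqrt d\}.$$
*If $d\ge n+1$, the targets can be chosen at mutual distances at least 1.*

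### 3.3 The Upper Bound

**Theorem 3.** *Under Assumption 1, if $\mathtt{MRE}(v)\le\epsilon\le1/2$, then:*

*1) $\mathtt{Err}(v)\le5\epsilon\sqrt d$.*

*2) $\mathtt{Err}(v)\le C\epsilon\, n^{1/3}\sqrt{\ln n}$.*

Since $\mathtt{Err}(v)\le2$ always, Theorems 2 and 3 answer Problem 1 for $\epsilon\le1/2$:
$$c\min\{1,\epsilon n^{1/3},\epsilon\sqrt d\}\ \le\ \mathcal W(n,d,\epsilon)\ \le\ C\min\{1,\epsilon n^{1/3}\sqrt{\ln n},\epsilon\sqrt d\}.$$
The same two bounds hold for the worst-case mean squared error. For targets at mutual distances at least 1, Theorem 3 also bounds the misassigned mass $\mu(T_v\ne T^*)$.

Part 2) is the harder one. The total area of the cell boundaries can have order $n$ on the cube, so a global Cauchy–Schwarz inequality cannot give less than $\sqrt n$. We instead group the targets into bands according to how fast their dual variables change. A band of $n_b$ targets has only $O(n_b\ln n)$ significant coordinates, and we control each of them by following lines parallel to its axis.

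## 4 APPLICATIONS TO CERTIFICATION AND GANS

Theorem 3 turns an upper confidence bound of at most $1/2$ on the MRE into an upper confidence bound on the map error. To certify $\mathtt{Err}(v)\le\beta\le 1$, it suffices to certify
$$\mathtt{MRE}(v)\le \frac{c\beta}{\min\{n^{1/3}\sqrt{\ln n},\sqrt d\}}.$$
For $\beta$ below an absolute constant, Theorem 2 shows that no tolerance valid for all instances can be larger than this by more than $O(\sqrt{\ln n})$.

At fixed confidence, Algorithm 1 of Anonymous (n.d.) draws $\Theta(n/\epsilon^2)$ samples to reach precision $\epsilon$ for a uniform target. At the tolerance above, this is $O(\beta^{-2}\min\{n^{5/3}\ln n,\ nd\})$ samples. The bound of Bansil & Kitagawa (2022) would call for order $n^3/\beta^2$.

In SDOT matched GAN training, an MRE below 1 still guarantees that every image receives some noise. It does not determine which noise. By Theorem 1, two runs can both report an MRE that tends to zero and yet pair almost every noise vector with nearly orthogonal features.

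## 5 CONCLUSION

For uniform noise on the cube and the quadratic cost, the MRE controls the SDOT map linearly, but with a worst-case factor that grows polynomially. Up to $\sqrt{\ln n}$, this factor is $\min\{n^{1/3},\sqrt d\}$. The cell masses can be checked with no dependence on the dimension, but no fixed tolerance on them certifies the map.

## REFERENCES

D. An, Y. Guo, N. Lei, Z. Luo, S.-T. Yau, and X. Gu. AE-OT: a new generative model based on extended semi-discrete optimal transport. *ICLR*, 2020.

Anonymous. Efficient semi-discrete optimal transport using the maximum relative error between distributions. Manuscript, n.d.

M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *International Mathematics Research Notices*, 2022.

A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

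A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 2023.

J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 21(9):2603–2651, 2019.

C. Letrouit and Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908, 2024.

Q. Mérigot, A. Delalande, and F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.

A. Mousavi-Hosseini, S. Y. Zhang, M. Klein, and M. Cuturi. Flow matching with semidiscrete couplings. arXiv:2509.25519, 2025.

OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

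R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

S. Wang and X. Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026a.

S. Wang and X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026b.

## A APPENDIX

### A.1 The Layered Targets

Fix integers $m\ge2$ and $q\ge1$, and a number $a\in(0,1)$. Choose blocks $B_1,\dots,B_m\subset\{2,\dots,d\}$ of size $q$ in one of two ways:

- *Alternating blocks.* Two disjoint blocks are used in turn. This needs $d\ge2q+1$.
- *Disjoint blocks.* All $m$ blocks are disjoint. This needs $d\ge mq+1$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Layer $k$ consists of the targets
$$y_{k,j}=\frac{ak}{m}\,\mathbf e_1+\sqrt{1-a^2}\,\mathbf e_j,\qquad j\in B_k .$$
These $mq$ points are distinct and lie in the unit ball. Targets in consecutive layers have squared distance at least $2(1-a^2)$. With disjoint blocks, this holds for every pair of targets.

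For $x\sim\mu$, define
$$\xi=\frac{x_1+1}{2},\qquad N_k=\frac{m\sqrt{1-a^2}}{2a}\Big(1-\max_{j\in B_k}x_j\Big),\qquad \eta=\frac{m}{aq}.$$
Then $\xi$ is uniform on $[0,1]$ and independent of $(N_k)_k$. Also $N_k\ge0$, and $\mathbb EN_k\le\eta$ because $\mathbb E(1-\max_{j\in B_k}x_j)=2/(q+1)$.

Given thresholds $0<t_1<\dots<t_{m-1}<1$, give every target in layer $k$ the dual variable $\frac{ak}{m}-\frac{2a}{m}\sum_{r<k}t_r$. Up to the factor $2a/m$ and a term independent of $k$, the best score in layer $k$ is
$$G_k=\sum_{r<k}(\xi-t_r)-N_k .$$
The map therefore selects the layer $K=\arg\max_kG_k$, which is almost surely unique. Within that layer it selects the index of the largest coordinate in $B_K$.

If $\xi<t_k-N_k$, then $G_l-G_k\le\xi-t_k+N_k<0$ for all $l>k$. If $\xi>t_k+N_{k+1}$, then $G_{k+1}-G_i\ge\xi-t_k-N_{k+1}>0$ for all $i\le k$. Hence, for $1\le k<m$,
$$\{\xi<t_k-N_k\}\subset\{K\le k\}\subset\{\xi\le t_k+N_{k+1}\}. \tag{1}$$

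**Lemma 1.** *Let $0=F_0<F_1<\dots<F_m=1$ have all gaps larger than $2\eta$. There are thresholds with $|t_k-F_k|\le\eta$ such that:*

*1) Every target in layer $k$ receives mass $(F_k-F_{k-1})/q$.*

*2) Outside an event of probability at most $3m\eta$, we have $F_{K-1}<\xi<F_K$.*

*Proof.* Every $t$ in the box $\prod_{k<m}[F_k-\eta,F_k+\eta]$ is increasing and has entries in $(0,1)$. By Eq. (1), $|\mathbb P(K\le k)-t_k|\le\eta$. The continuous map
$$t\mapsto\big(F_k+t_k-\mathbb P(K\le k)\big)_{k<m}$$
thus sends the box into itself. Brouwer's theorem gives a fixed point, and there $\mathbb P(K\le k)=F_k$ for all $k$. Permuting the coordinates within a block preserves $\mu$ and $K$, so the targets of a layer share its mass equally. This proves 1).

For 2), exclude for each $k<m$ the event $t_k-N_k\le\xi\le t_k+N_{k+1}$ and the event that $\xi$ lies between $t_k$ and $F_k$. Their probabilities are at most $2\eta$ and $\eta$. Outside these events, Eq. (1) shows that $K\le k$ if and only if $\xi<F_k$. □

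For $F_k=k/m$, Lemma 1 gives the optimal map to the uniform target. We write $t^*$ for its thresholds and $K^*$ for its layer.

### A.2 Proofs of Theorems

#### A.2.1 Proof of Theorem 1

The goal is a map with MRE $O_\alpha(n^{-1/3})$ that selects the wrong layer with probability at least $1-4\alpha$.

*Proof.* Take any integer $m\ge2/\alpha$. Set $a=\alpha$, $q=\lceil6m^2/\alpha^2\rceil$, $n=mq$ and $L=\alpha m\ge2$. Then $\eta\le\alpha/(6m)$. Define
$$F_k=\frac{k+\rho_k}{m},\qquad \rho_k=\min\Big\{1,\frac kL,\frac{m-k}{L}\Big\}.$$
The gaps of $F$ are at least $1/(2m)>2\eta$. Lemma 1 gives a vector $v$, with layer $K$, such that
$$\mathtt{MRE}(v)=\max_k|\rho_k-\rho_{k-1}|\le\frac1{\alpha m}.$$
Since $n\le7m^3/\alpha^2$, part 1) follows. With alternating blocks and $d=2q+1\le13m^2/\alpha^2$, we obtain 3a). With disjoint blocks and $d=n+1$, we obtain 3b).

For every integer $k\in[L+2,\,m-L+1]$, we have $F_{k-2}=(k-1)/m$ and $F_{k-1}=k/m$. There are at least $m-2L-2\ge(1-3\alpha)m$ such integers. Suppose $\xi\in((k-1)/m,k/m)$ for one of them, and that neither exceptional event of Lemma 1 occurs. Then $K^*=k$ and $K=k-1$. Therefore
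$$\mathbb P(K=K^*-1)\ge1-3\alpha-6m\eta\ge1-4\alpha .$$
Consecutive layers are at squared distance at least $2(1-\alpha^2)$, which proves 2). □

#### A.2.2 Proof of Theorem 2

The goal is to show that $\mu(\|T_v-T^*\|\ge1)\ge c\min\{1,\epsilon n^{1/3},\epsilon\sqrt d\}$ for some $v$ with MRE at most $\epsilon$.

*Proof.* Let $m\ge2$ be the largest even integer with $46m^3\le n$ and $92m^2+1\le d$.

If there is no such integer, then $\min\{n^{1/3},\sqrt d\}\le C$. In that case take the two targets $\pm\mathbf e_1$ with equal weights, and a map with masses $(1\pm\epsilon)/2$. It has error 2 on a set of probability $\epsilon/2$, which suffices.

Otherwise $m\ge c\min\{n^{1/3},\sqrt d\}$. Take $a=1/\sqrt2$ and $q=46m^2$, so that $\eta\le1/(32m)$. Use disjoint blocks if $d\ge n+1$, and alternating blocks if not. Set $\epsilon'=\min\{\epsilon,1/(4m)\}$ and apply Lemma 1 to
$$F_k=\frac{k+\epsilon'\min\{k,m-k\}}{m}.$$
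This gives thresholds $t$, a layer $K$ and a vector $v$ with $\mathtt{MRE}(v)=\epsilon'$. Both $t_k$ and $t_k^*$ are within $5/(32m)$ of $k/m$.

**First, we show that the thresholds move.** Fix $(N_k)_k$, and let $\Psi(\xi)=\max_kG_k$. Define $\Psi^*$ in the same way from $t^*$. The slope of $\Psi$ is $K-1$, so the mean of $K$ over $\xi$ is $1+\Psi(1)-\Psi(0)$. Moreover, $|\Psi-\Psi^*|\le\|t-t^*\|_1$ everywhere. Hence
$$2\|t-t^*\|_1\ge\mathbb EK^*-\mathbb EK=\sum_{k<m}\Big(F_k-\frac km\Big)=\frac{\epsilon'm}{4}. \tag{2}$$

**Next, we show that this changes the assignments.** Fix $k<m$. By Markov's inequality, the event $\max\{N_k,N_{k+1}\}\le1/(8m)$ has probability at least $1/2$. On this event, let $\xi$ lie strictly between $t_k+N_{k+1}-N_k$ and $t_k^*+N_{k+1}-N_k$.

Then $|\xi-k/m|\le9/(32m)$, so this interval lies in $[0,1]$. Applying Eq. (1) at $k-1$ and $k+1$, when these indices are in range, shows that $K,K^*\in\{k,k+1\}$. The difference $G_{k+1}-G_k$ has opposite signs for $t$ and $t^*$. Thus $\{K,K^*\}=\{k,k+1\}$, and this outcome has probability at least $|t_k-t_k^*|/2$.

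These outcomes are disjoint for different $k$. Summing and using Eq. (2) gives
$$\mathbb P(|K-K^*|=1)\ge\frac{\epsilon'm}{16}=\min\Big\{\frac{\epsilon m}{16},\frac1{64}\Big\}.$$
Consecutive layers are at distance at least 1, which completes the proof. □

#### A.2.3 Proof of Theorem 3

The goal is the bound $\mathtt{Err}(v)\le\epsilon\min\{5\sqrt d,\ Cn^{1/3}\sqrt{\ln n}\}$. We first set up the derivative of the map with respect to the masses.

Fix $v$ with all $p_i=p_i(v)$ positive, and let $\sigma=2^{-d}\mathcal H^{d-1}$ be normalized surface measure. For $i\neq j$, define
$$\Gamma_{ij}=\mathbb L_i\cap\mathbb L_j,\qquad A_{ij}=\sigma(\Gamma_{ij}),\qquad \ell_{ij}=\|y_i-y_j\|\le2,\qquad \theta_{ij}=\frac{y_i-y_j}{\ell_{ij}} .$$
Sums over $ij$ run over unordered pairs. For $u\in\mathbb R^n$, define
$$(\mathcal Lu)_i=\sum_{j\ne i}\frac{A_{ij}}{\ell_{ij}}(u_i-u_j),$$
$$\mathcal E(u)=\langle u,\mathcal Lu\rangle=\sum_{ij}\frac{A_{ij}}{\ell_{ij}}(u_i-u_j)^2,\qquad V(u)=\sum_{ij}A_{ij}|u_i-u_j| .$$

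**Proposition 1** (Kitagawa et al., 2019, Theorems 1.1, 1.3, 1.4 and 5.1). *The gradient of $v\mapsto\int\phi_v\,d\mu$ is $p(v)$. On the set where all cells have positive mass, $p$ is $C^1$ with derivative $\mathcal L$, and the kernel of $\mathcal L$ consists of the constant vectors.*

Every positive probability vector equals $p(v)$ for some $v$. This $v$ is unique up to an additive constant, because the optimal map is unique and $X$ is connected. By the inverse function theorem, $v$ modulo constants is a $C^1$ function of $p$.

**Lemma 2.** *As $h\to0$ in $\mathbb R^n$, $\int\|T_{v+h}-T_v\|\,d\mu\le V(h)+o(\|h\|)$.*

*Proof.* Every $x\in\mathbb L_i(v)\cap\mathbb L_j(v+h)$ satisfies
$$0\le\langle x,y_i-y_j\rangle+v_i-v_j\le h_j-h_i .$$
So this set lies in a slab of width $(h_j-h_i)_+/\ell_{ij}$ along the hyperplane containing $\Gamma_{ij}$. By compactness it also lies within distance $o(1)$ of $\Gamma_{ij}$, and it is eventually empty if $\Gamma_{ij}$ is empty. Its mass is therefore at most $(A_{ij}+o(1))(h_j-h_i)_+/\ell_{ij}$. Multiply by $\ell_{ij}$ and sum over ordered pairs. □

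The next lemma bounds the energy with no dependence on $n$ or $d$. The use of log-concavity to obtain strong convexity of the dual objective comes from Delalande & Mérigot (2023) and Delalande (2022). We use a weight with bounded derivative, which avoids any dependence on the diameter of $X$.

**Lemma 3.** *If $|(\mathcal Lu)_i|\le p_i$ for all $i$, then $\mathcal E(u)\le6$.*

*Proof.* Let $W(r)=\ln(1+e^{-r})$. This function is positive and decreasing, with $|W'|\le1$ and $1/W''(r)=2+2\cosh r$. It is log-concave, since $WW''\le(W')^2$ reduces to $\ln(1+e^{-r})\le e^{-r}$.

Put $\phi=\phi_v-\int\phi_v\,d\mu$, and let $U=u_i$ on $\mathbb L_i$. Adding a constant to $u$ changes neither the hypothesis nor the conclusion, so we may assume $\int W'(\phi)U\,d\mu=0$.

For real $z$, write $\phi_{v+zu}-\phi_v=zU+R_z$. Then $0\le R_z\le2|z|\|u\|_\infty$, and Proposition 1 gives
$$\int R_z\,d\mu=\tfrac12z^2\mathcal E(u)+o(z^2).$$
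Set $Z(z)=\int W(\phi+zU+R_z)\,d\mu$. The argument of $W$ is jointly convex in $(z,x)$, so the integrand is jointly log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), and hence so is $Z$. Taylor's formula gives
$$Z(z)-Z(0)=\int W'(\phi)R_z\,d\mu+\frac{z^2}{2}\int W''(\phi)U^2d\mu+O(|z|^3).$$
In particular $Z'(0)=0$, so $Z(z)\le Z(0)$ for all $z$. Using $|W'|\le1$, we obtain $\int W''(\phi)U^2d\mu\le\mathcal E(u)$.

The function $\phi$ is 1-Lipschitz with mean zero. The measure $\mu$ is a 1-Lipschitz image of the standard Gaussian, under $2\Phi-1$ in each coordinate, where $\Phi$ is the normal distribution function. Gaussian concentration gives $\int\cosh\phi\,d\mu\le\sqrt e$. By Cauchy–Schwarz,
$$\Big(\sum_ip_i|u_i|\Big)^2\le\int W''(\phi)U^2d\mu\int\frac{d\mu}{W''(\phi)}\le(2+2\sqrt e)\,\mathcal E(u)\le6\,\mathcal E(u).$$
Finally, $\mathcal E(u)=\langle u,\mathcal Lu\rangle\le\sum_ip_i|u_i|\le\sqrt{6\mathcal E(u)}$. □

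We next study the map along lines, as in the gradient estimates of Delalande & Mérigot (2023). A *random $k$-line* is a segment across $X$ parallel to $\mathbf e_k$, with the other coordinates uniform. It has the following properties.

- Almost surely it crosses the interfaces one at a time.
- By orthogonal projection, it crosses a Borel set $\Gamma\subset\Gamma_{ij}$ with probability $2|\theta_{ij,k}|\sigma(\Gamma)$.
- Along it, the $k$-th coordinate $T_{v,k}$ of the map is nondecreasing, takes values in $[-1,1]$, and jumps by $\ell_{ij}|\theta_{ij,k}|$ at $\Gamma_{ij}$.

Let $s=\lceil18\ln n\rceil$. Let $\lambda_{ij}$ be the Euclidean norm of $\theta_{ij}$ after its $s$ largest coordinates in absolute value are deleted. This split of a normal vector into a head and a tail is a standard device for halfspaces (Servedio, 2007).

**Lemma 4.** *We have 1) $\sum_{ij}A_{ij}\ell_{ij}\le d$, and 2) $\sum_{ij}A_{ij}\ell_{ij}\lambda_{ij}^2\le C\sqrt s$.*

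*Proof.* The expected total jump of $T_{v,k}$ on a random $k$-line is $2\sum_{ij}A_{ij}\ell_{ij}\theta_{ij,k}^2$, and it is at most 2. Summing over $k$ proves 1).

Now weight each jump by $1-x_k^2$ and integrate by parts along the line. The expected weighted sum is $4\int x_kT_{v,k}\,d\mu$. Summing over $k$ gives
$$\sum_{ij}\ell_{ij}\int_{\Gamma_{ij}}\sum_k\theta_{ij,k}^2(1-x_k^2)\,d\sigma=2\int\langle x,T_v\rangle\,d\mu\le2\,\mathbb E\max_i\langle x,y_i\rangle\le2\sqrt{2\ln n}. \tag{3}$$
The last step holds because each $\langle x,y_i\rangle$ is sub-Gaussian with variance proxy 1.

Fix a pair with $\lambda=\lambda_{ij}>0$. Order the coordinates of $\theta=\theta_{ij}$ so that $|\theta_1|\ge|\theta_2|\ge\cdots$. Define
$$\tau=|\theta_{s+1}|,\qquad a_k=\min\{\theta_k^2,\tau^2\},\qquad \kappa=\tau^{-2}\sum_{k\ge2}a_k .$$
Then $\kappa\ge s$, $\lambda^2\le\kappa\tau^2$ and $\sum_{k\ge2}a_k^2\le\kappa\tau^4$.

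The function $R(x)=\sum_{k\ge2}a_k(1-x_k^2)$ has mean $2\kappa\tau^2/3$. Hoeffding's inequality gives $\mu(R<\kappa\tau^2/3)\le e^{-2\kappa/9}$. Let $\Gamma$ be the part of $\Gamma_{ij}$ where $R<\kappa\tau^2/3$. Since $R$ does not depend on $x_1$, the crossing formula for a random 1-line gives $2|\theta_1|\sigma(\Gamma)\le e^{-2\kappa/9}$. Using $\tau\le|\theta_1|\le1$, we get
$$\lambda^2\sigma(\Gamma)\le\frac\kappa2e^{-2\kappa/9}\le2e^{-\kappa/9}\le2n^{-2}.$$
On the rest of $\Gamma_{ij}$ we have $\lambda^2\le3R(x)\le3\sum_k\theta_k^2(1-x_k^2)$. Multiply by $\ell_{ij}$, sum over pairs and apply Eq. (3). This yields $\sum_{ij}A_{ij}\ell_{ij}\lambda_{ij}^2\le6\sqrt{2\ln n}+2$, which proves 2). □

**Lemma 5.** *If $|(\mathcal Lu)_i|\le p_i$ for all $i$, then $V(u)\le\min\{\sqrt{6d},\ Cn^{1/3}\sqrt s\}$.*

*Proof.* Write $V=V(u)$. Cauchy–Schwarz and Lemmas 3 and 4 give $V\le\sqrt{6d}$, and also
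$$D:=\sum_{ij}A_{ij}\lambda_{ij}|u_i-u_j|\le Cs^{1/4}. \tag{4}$$

**First, we divide the targets into bands.** Let $w=n^{-1/3}$. For $b\in\mathbb Z$, let $J_b=[bw,(b+2)w)$. Band $b$ consists of the $n_b$ targets with $u_i\in J_b$. Every target lies in two bands, so $\sum_bn_b=2n$.

Write $ij\subset b$ when both targets lie in band $b$, and define
$$\mathcal E_b=\sum_{ij\subset b}\frac{A_{ij}}{\ell_{ij}}(u_i-u_j)^2,\qquad S_b=\sum_{ij\subset b}A_{ij}\ell_{ij},\qquad S_b'=\sum_{ij\subset b}A_{ij}\ell_{ij}\lambda_{ij}^2 .$$
Pairs with $|u_i-u_j|>w$ contribute at most $2\mathcal E(u)/w$ to $V$, since $\ell_{ij}\le2$. Every other pair lies in some band. Hence
$$V\le\frac{12}{w}+\sum_b\sqrt{\mathcal E_bS_b}. \tag{5}$$

Let $\tilde u_i$ be $u_i$ clipped to the closure of $J_b$, minus the midpoint of $J_b$. Then $|\tilde u_i|\le w$. All terms in
$$\langle\tilde u,\mathcal Lu\rangle=\sum_{ij}\frac{A_{ij}}{\ell_{ij}}(u_i-u_j)(\tilde u_i-\tilde u_j)$$
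are nonnegative, so $\mathcal E_b\le\langle\tilde u,\mathcal Lu\rangle\le w\sum_ip_i=w$. Together with Lemma 3, this gives
$$\mathcal E_b\le w,\qquad\sum_b\mathcal E_b\le12,\qquad\sum_b\mathcal E_b^2\le12w . \tag{6}$$

**Next, we bound $S_b$.** Let $\Pi_b$ be the orthogonal projection onto the span of the targets in band $b$. Define the significant coordinates of the band by
$$H_b=\{k:\|\Pi_b\mathbf e_k\|^2\ge1/(4s)\}.$$
The trace of $\Pi_b$ is at most $n_b$, so $|H_b|\le4sn_b$.

If $ij\subset b$ and $k\notin H_b$, then $\theta_{ij,k}^2\le\|\Pi_b\mathbf e_k\|^2<1/(4s)$. Separating the $s$ largest coordinates of $\theta_{ij}$ from the others gives $\sum_{k\notin H_b}\theta_{ij,k}^2\le\frac14+\lambda_{ij}^2$. Therefore
$$\tfrac34S_b\le S_b'+\sum_{k\in H_b}\ \sum_{ij\subset b}A_{ij}\ell_{ij}\theta_{ij,k}^2 . \tag{7}$$

The total jump of $T_{v,k}$ on a $k$-line is at most 2. So the inner sum in Eq. (7) is at most the probability that a random $k$-line passes through a cell of band $b$.

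Let $g_b(r)=(1-\operatorname{dist}(r,J_b)/w)_+$, and consider the function equal to $g_b(u_i)$ on $\mathbb L_i$. On a line through a cell of band $b$, this function attains the value 1. Its maximum on a line is at most its mean plus its total variation. The probability above is therefore at most
$$M_b+2\sum_{ij}A_{ij}|\theta_{ij,k}|\,|g_b(u_i)-g_b(u_j)|,\qquad M_b:=\sum_ip_ig_b(u_i).$$
For every pair $ij$, Cauchy–Schwarz on the head and on the tail gives $\sum_{k\in H_b}|\theta_{ij,k}|\le\sqrt s+\lambda_{ij}\sqrt{|H_b|}$. Substituting in Eq. (7), we obtain
$$\tfrac34S_b\le S_b'+|H_b|M_b+2\sqrt s\,Q_b+2\sqrt{|H_b|}\,Q_b', \tag{8}$$
where
$$Q_b=\sum_{ij}A_{ij}|g_b(u_i)-g_b(u_j)|,\qquad Q_b'=\sum_{ij}A_{ij}\lambda_{ij}|g_b(u_i)-g_b(u_j)| .$$

**Finally, we sum over the bands.** We have $\sum_bg_b\le4$, and $\sum_b|g_b'|\le2/w$ almost everywhere. With Lemma 4, this gives
$$\sum_bS_b'\le C\sqrt s,\quad\sum_b|H_b|\le8sn,\quad\sum_bM_b\le4,\quad\sum_bQ_b\le\frac{2V}{w},\quad\sum_bQ_b'\le\frac{2D}{w}.$$
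Insert Eq. (8) in Eq. (5). By Eqs. (4) and (6), Cauchy–Schwarz and Hölder's inequality, the four resulting sums satisfy
$$\sum_b(\mathcal E_bS_b')^{1/2}\le Cs^{1/4},$$
$$\sum_b(\mathcal E_b|H_b|M_b)^{1/2}\le\sqrt w\Big(\sum_b|H_b|\Big)^{1/2}\Big(\sum_bM_b\Big)^{1/2}\le C\sqrt{wsn},$$
$$\sum_b(\mathcal E_b\sqrt s\,Q_b)^{1/2}\le C\big(\sqrt s\,V/w\big)^{1/2},$$
$$\sum_b\mathcal E_b^{1/2}|H_b|^{1/4}(Q_b')^{1/2}\le\Big(\sum_b\mathcal E_b^2\Big)^{1/4}\Big(\sum_b|H_b|\Big)^{1/4}\Big(\sum_bQ_b'\Big)^{1/2}\le Cs^{3/8}\Big(\frac nw\Big)^{1/4}.$$
For $w=n^{-1/3}$, each of $1/w$, $\sqrt{wn}$ and $(n/w)^{1/4}$ equals $n^{1/3}$. Writing $\Lambda=n^{1/3}\sqrt s$, we conclude that $V\le C\Lambda+C\sqrt{\Lambda V}$. Since $V$ is finite, $V\le C\Lambda$. □

*Proof of Theorem 3.* We may assume $\epsilon>0$. For $z\in[0,1]$, let $p^z=\nu+z(p(v)-\nu)$. Since $\epsilon\le1/2$, we have $p_i^z\ge\nu_i/2$. By Proposition 1 there is a $C^1$ path $v^z$ with $p(v^z)=p^z$. It satisfies $T_{v^0}=T^*$ and $T_{v^1}=T_v$.

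Differentiating along the path, with $\mathcal L$ and $V$ taken at $v^z$, gives
$$|(\mathcal L\dot v^z)_i|=|p_i(v)-\nu_i|\le\epsilon\nu_i\le2\epsilon p_i^z .$$
Lemma 5, applied to $u=\dot v^z/(2\epsilon)$, yields
$$V(\dot v^z)\le2\epsilon\min\{\sqrt{6d},\ Cn^{1/3}\sqrt s\}.$$
By Lemma 2, the function $z\mapsto\int\|T_{v^z}-T^*\|\,d\mu$ is continuous, and its upper right derivative is at most this constant. It vanishes at $z=0$, so the same constant bounds its value $\mathtt{Err}(v)$ at $z=1$. Since $2\sqrt6<5$ and $s\le C\ln n$, both parts follow. □

### A.3 Discussion

A gap of at most $O(\sqrt{\ln n})$ remains when $d>n^{2/3}$, and we do not know whether a logarithmic factor is necessary. The lower bounds apply to both the MRE and the $L_1$ error of the masses. The upper bounds are proved only for the MRE, whose control of every individual cell is used in Lemma 3.

The examples rely on the sharp concentration of the largest coordinate near a face of the cube. We make no claim about other sources or other costs. The results are worst-case statements with unoptimized constants, and they do not imply that the maps computed in the experiments of Anonymous (n.d.) are inaccurate.
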